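# Integral Solution to Systems with a Totally Unimodular Double

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=A_1+A_2$, where $\left(\begin{smallmatrix}A_1&A_2\\A_2&A_1\end{smallmatrix}\right)$ is totally unimodular, and let $b$ be integral. We prove that $Ax\le b$ has an integral solution if and only if it still has a real solution after one round of $\{0,\frac12\}$-cuts. We also show that an integral solution can be found in polynomial time. This is a common generalization of the feasibility theorems for totally unimodular systems, for matchings and for 2-satisfiability. The result concerns feasibility only, as optimization over these systems is NP-hard.

*Mathematics Subject Classification:* 90C10, 05B35.
*Key words and phrases:* total unimodularity, matching, 2-satisfiability, cutting plane, regular matroid.

## 1. Introduction

Call
$$M=\begin{pmatrix}A_1&A_2\\A_2&A_1\end{pmatrix}$$
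a *double* of $A$ if $A=A_1+A_2$. The subject of this paper is the problem:

$$\begin{array}{ll}\textit{given}:&\text{an } m\times n\text{-matrix } A \text{ that has a totally unimodular double, and } b\in\mathbb Z^m;\\ \textit{find}:&x\in\mathbb Z^n \text{ with } Ax\le b, \text{ or report that there is none.}\end{array}\tag{1}$$

Equivalently, we ask for an integral solution with $x=x'$ of the totally unimodular system $M\binom{x}{x'}\le\binom bb$. Three cases are classical.

- Totally unimodular matrices arise with $A_2=0$.
- Integral matrices with $\sum_j|a_{ij}|\le2$ in each row have a double which is, up to signs, an incidence matrix of a digraph (possibly with a vertex deleted). It replaces $x_j+x_k$ by $x_j+x_k'$ and $x_j'+x_k$. This case contains 2-satisfiability. Schrijver [1991] characterized its solvability, and de Pina & Schrijver [1992] solved it by a shortest path computation in the double, followed by rounding.
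- The transposes of these matrices give the general matching problem of Edmonds & Johnson [1973]. Their doubles are the skew-symmetric graphs of Tutte [1967] and Goldberg & Karzanov [2004].

The last two cases are solved by unrelated methods, and both methods use the graph. We show that total unimodularity of the double is enough. For every instance of (1):

(i) $Ax\le b$ has an integral solution if and only if it has a real solution satisfying
$$\sum_{i\in I}(b_i-a_ix)\ge1\quad\text{whenever }\sum_{i\in I}a_i\text{ is an even vector and }\sum_{i\in I}b_i\text{ is odd},\tag{2}$$
where $a_i$ denotes row $i$ of $A$;

(ii) problem (1) is solvable in polynomial time, even if the double is not given.

The class is closed under transposition, under repeating or negating rows, and under adding unit rows. It also contains mixtures of the classical cases. For instance, twice a variable of a system of the second kind may be added to a row of a system of the third kind, since the double is then a 2-sum of totally unimodular matrices.

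The closest earlier work asks when one round of cuts gives the whole integer hull (Gerards & Schrijver [1986], Del Pia & Zambelli [2009], Del Pia [2026]). That property fails for (1), already for the stable set problem in $K_4$. Since (1) contains the constraints of the stable set problem in any graph, optimization is NP-hard. The algorithms for bounded subdeterminants (Artmann, Weismantel & Zenklusen [2017], Fiorini, Joret, Weltge & Yuditsky [2021]) do not cover (1), where subdeterminants can be exponential. We know of no earlier theorem that covers the class (1).

It matters that the symmetry $x\leftrightarrow x'$ moves every variable. Given an instance of 3-dimensional matching, introduce for each triple $0,1$-variables with
$$z_1+z_2=v+v'=z_3+w.$$
For each point in the $i$th class, require the variables $z_i$ of the triples containing it to add up to $1$. After negating some equations, each column has at most one $+1$ and at most one $-1$, so the system is totally unimodular. It is invariant under exchanging each $v$ with its $v'$. Since $v=v'$ forces $z_1=z_2=z_3$, the existence of an invariant integral solution is NP-complete to decide.

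To prove (i) we apply the decomposition theorem of Seymour [1980] to the double, in a way that respects the symmetry. The theorems of Edmonds & Johnson and of de Pina & Schrijver enter as base cases. Replacing one side of a separation by a few elements is a familiar technique (*cf.* Truemper [1992] and Artmann et al. [2017]). Here we must also show that the replacements never call for a second round of cuts. To derive (ii) we show that $A$ is congruent modulo 2 to a totally unimodular matrix, which allows us to separate over (2).

Standard facts on total unimodularity and on matroids are taken from Schrijver [1986] and Oxley [2011].

## 2. Family of vectors associated with $Ax\le b$

Let $\Lambda$ be a lattice spanning a real vector space $V$. A finite family of vectors in $\Lambda$, with repetitions allowed, is *unimodular* if each linearly independent subfamily is contained in a basis of $\Lambda$.

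A *symmetric family* is a unimodular family $E$ together with a permutation $\sigma$ of $E$ such that:

- $\sigma^2=1$, and $\sigma$ is induced by a linear map of $V$, also denoted by $\sigma$;
- some basis $B\subseteq E$ of $V$ satisfies $\sigma B=B$.

Written in the basis $B$, the members of $E$ form a totally unimodular matrix. A member $e$ is *fixed* if $\sigma e=e$. Two members exchanged by $\sigma$ are not fixed, even if they are equal as vectors.

A linear function $y$ on $V$ is *symmetric* if $y\circ\sigma=y$. Let $N$ be the set of symmetric functions that are integral on $\Lambda$ and even on the fixed members. A $\sigma$-invariant vector of $\Lambda$ is an integral combination of fixed members of $B$ and of sums $e+\sigma e$. Hence
$$\text{each }y\in N\text{ is even on every }\sigma\text{-invariant vector of }\Lambda.\tag{3}$$

A *system* on $E$ consists of bounds $\ell_e\le y(e)\le u_e$. The bounds are integers or infinite, they are the same for $e$ and $\sigma e$, and finite bounds on fixed members are even. Let $P$ be the polyhedron of symmetric functions satisfying them. A *solution* is a point of $P\cap N$.

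For finite bounds, the affine functions $u_e-y(e)$ and $y(e)-\ell_e$ of $y$ are the *slacks*. An *odd sum* is a sum of slacks, repetitions allowed, that is odd at every point of $N$. Put
$$P':=\{y\in P: s(y)\ge1\text{ for every odd sum }s\}.$$
Even terms can be dropped from an odd sum. So it suffices to test sums of distinct slacks of nonfixed members.

The rows of $\binom IM$, with $\sigma$ exchanging the two halves, form a symmetric family without fixed members. Its symmetric functions correspond to the vectors $x\in\mathbb R^n$, and $N$ corresponds to $\mathbb Z^n$. Thus $Ax\le b$ is a system on this family, and $P'$ is obtained by adding (2).

**Proposition 1** *Let $\varphi$ be an affine function that is integral on $N$ and greater than $-1$ on $P$. Then $\varphi\ge0$ on $P'$.*

**Proof.** We may assume $P\neq\emptyset$. Let $Q$ be the polyhedron of all linear functions $x$, symmetric or not, that satisfy the bounds. The function
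$$\psi(x):=2\varphi\big(\tfrac12(x+x\circ\sigma)\big)$$
exceeds $-2$ on $Q$. It is integral for integral $x$, because then $x+x\circ\sigma\in N$. By total unimodularity, the problem of minimizing $\psi$ over $Q$ has an integral optimal dual solution. Restricting to symmetric functions, we get $2\varphi=\mu+s$, where $s$ is a sum of slacks and $\mu\ge-1$ is an integer. If $\mu\ge0$ we are done. If $\mu=-1$, then $s$ is an odd sum. ■

So $P'$ satisfies all Chvátal cuts. For a second system, with sets $\hat N$, $\hat P$ and $\hat P'$, it follows that
$$\text{an affine map }\Phi\text{ with }\Phi N\subseteq\hat N\text{ and }\Phi P\subseteq\hat P\text{ satisfies }\Phi P'\subseteq\hat P'.\tag{4}$$
Indeed, for an odd sum $s$ of the second system take $\varphi=\frac12(s\circ\Phi-1)$.

Write $g\sqsubseteq y$ if $g(e)$ lies between $0$ and $y(e)$ for all $e\in E$. A *step* is a function $g\in N$ with $|g(e)|\le2$ for all $e\in E$.

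Fixed members are called *exposed*. A nonfixed member $e$ is *exposed* if it has a *witness*: a symmetric function whose support in $E$ consists of $e$, $\sigma e$ and at most one fixed member.

We shall prove that every symmetric family has the following two properties.

**(S)** For each nonzero $y\in N$ there is a nonzero step $g\sqsubseteq y$.

**(C)** For each system and each $y^*\in P'$, there is a solution. Moreover, for each exposed $e$ there is a solution $y$ with $y(e)\ge y^*(e)$.

By iterating (S), the difference $y_1-y_0$ of two solutions is a sum of steps $g\sqsubseteq y_1-y_0$. Adding any subset of these steps to $y_0$ gives a solution.

Applying (C) to the negated system gives a solution with $y(e)\le y^*(e)$. In proving (C) we may assume that all bounds are finite, since new even bounds with slack at least $1$ at $y^*$ keep $y^*$ in $P'$.

We also use the classical counterpart of (S): an integral linear function $x$ on the span of a unimodular family is a sum of functions $g\sqsubseteq x$ with values $0,\pm1$ on the family.

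## 3. Families coming from graphs and from $R_{10}$

For a system $Ax\le b$ with integral data and $\sum_j|a_{ij}|\le2$ in each row, de Pina & Schrijver [1992] proved the following.

(a) If there is a real solution, there is a half-integral one.

(b) If there is an integral solution, each half-integral solution can be rounded to an integral one, keeping its integral components.

(c) If there is a real solution but no integral one, some variable has the same nonintegral value in all real solutions.

The two-variable bound in the next proof is also known, from work on octagonal constraints (*cf.* Bagnara, Hill & Zaffanella [2008]).

**Proposition 2** *Suppose that in suitable coordinates $N=\mathbb Z^n$, and that each $y(e)$ has the form $\sum_j c_jx_j$ with integers $c_j$ satisfying $\sum_j|c_j|\le2$. Then (S) and (C) hold.*

**Proof.** For (S), take the vector of signs of $x$.

For (C), let $x^*\in P'$. A solution exists by (c) and Proposition 1. After renumbering and negating variables, $y(e)$ is a nonnegative multiple of $x_1$ or is equal to $x_1+x_2$.

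Let $k:=\lfloor\max_Px_1\rfloor$. Then $x_1^*\le k$, so $P$ has a point with $x_1=k$. By (a) it has such a point that is half-integral, and by (b) there is a solution with $x_1=k$. This settles the first possibility.

Let $k'$ be the largest integer such that $P$ has a point with $(x_1,x_2)=(k,k')$. As before, some solution has these two values. By Fourier–Motzkin elimination, the projection of $P$ on $(x_1,x_2)$ is described by inequalities with coefficients $0,\pm1$. One of them, necessarily of the form $\delta x_1+x_2\le\gamma$, is violated by $(k,k'+1)$. Hence
$$x_1^*+x_2^*=(\delta x_1^*+x_2^*)+(1-\delta)x_1^*\le\lfloor\gamma\rfloor+(1-\delta)k\le k+k'.\qquad■$$

We next need the theorem of Edmonds & Johnson [1973]. It says that if $K$ is integral with $\sum_i|k_{ij}|\le2$ in each column, and $\ell,u$ are integral or infinite, then one round of Chvátal cuts gives the integer hull of $\{z:Kz=0,\ \ell\le z\le u\}$.

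Matroid terms applied to $E$ refer to linear dependence in $V$. This matroid is regular.

**Proposition 3** *Let $E$ be connected with at most four members, or let it be 3-connected and graphic or cographic. Then (S) and (C) hold.*

**Proof.** The matroid or its dual is the cycle matroid of a connected loopless graph $G$, in which $\sigma$ is induced by an automorphism $\tau$ with $\tau^2=1$. For $|E|\ge5$ this follows from Whitney's theorem. For $|E|\le4$ one can take for $G$ a set of parallel edges, or a triangle with one edge doubled.

Totally unimodular representations are unique up to signs. So $G$ can be oriented in such a way that the vectors $(x(e))_{e\in E}$, for linear functions $x$, are exactly its tensions or exactly its circulations. Both $\sigma$ and $\tau$ act on these vectors as signed permutations, with the same underlying permutation. As the matroid is connected, $\sigma=\varepsilon\tau$ with $\varepsilon=\pm1$. Consequently, a fixed edge is reversed by $\tau$ if and only if $\varepsilon=-1$.

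Either $B$ or $E\setminus B$ is a $\tau$-invariant spanning tree. An involution of a tree fixes a vertex or reverses an edge, and it fixes the path between any two fixed vertices. Therefore:

- if $\varepsilon=1$, there are fixed vertices, and they are connected by fixed edges;
- if $\varepsilon=-1$, there is at most one fixed vertex, and if there is none, there is a fixed edge.

*Case 1: circulations.* Use one coordinate for each orbit of $\sigma$, namely $z_e=y(e)$ for nonfixed $e$ and $z_e=y(e)/2$ for fixed $e$.

If $\varepsilon=1$, divide the conservation laws at the fixed vertices by 2. Then $N$ becomes the set of integral circulations in the quotient graph, and (S) and (C) follow.

If $\varepsilon=-1$, conservation at a fixed vertex is automatic, and conservation at $v$ is equivalent to conservation at $\tau v$. Keeping one equation for each pair $v\ne\tau v$ gives a matrix $K$ as in the Edmonds–Johnson theorem. With Proposition 1 this gives (C).

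For (S) we use the usual decomposition argument for skew-symmetric flows. Reorient so that $y\ge0$, and note that $\sigma$ maps an arc $(v,w)$ to an arc $(\tau w,\tau v)$. Start at a vertex $r$ incident with the support of $y$, choosing the fixed vertex if possible. Grow a directed path from $r$ whose incidence vector $\chi$ satisfies $\chi+\sigma\chi\le y$.

If the path ends at $v\ne r$, then $v$ is not fixed, so $y-\chi-\sigma\chi$ has net outflow at least $1$ at $v$. This remainder is symmetric and is even on fixed arcs. Hence another arc can be added. Eventually a directed circuit $c$ closes, and $c+\sigma c$ is the required step.

*Case 2: tensions, $\varepsilon=-1$.* A symmetric tension has a unique potential $p$ with $p\circ\tau=-p$. Since there is a fixed vertex or a fixed edge, the tension belongs to $N$ if and only if $p$ is integral. So Proposition 2 applies.

*Case 3: tensions, $\varepsilon=1$.* Symmetric tensions are given by potentials $p$ on the quotient graph. Those in $N$ are given by the integral potentials that are even at the fixed vertices. For (S), truncate $p$ to an interval $[k,k+2]$, with $k$ even, chosen so that the result is not constant.

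For (C), represent the bounds by arcs with lengths on the quotient graph, as usual. Between each ordered pair of fixed vertices add a *new* arc, whose length is their distance rounded down to an even number. By Proposition 1, all arcs have nonnegative slack at $y^*$. So there is no negative circuit. Let $d$ be the distance in the enlarged digraph. It is even between fixed vertices.

Let $y(e)=p(w)-p(v)$ and $k:=\lceil y^*(e)\rceil$. Then $d(v,w)\ge k$. For $i=0,1$ define
$$p_i(z):=\min\Big\{\,i+d(v,z),\ \min_{r\text{ fixed}}\Big(2\Big\lfloor\frac{i+d(v,r)}2\Big\rfloor+d(r,z)\Big)\Big\}.$$
Each $p_i$ satisfies the bounds and is even at the fixed vertices, so it gives a solution. Also $p_i(v)\le i$. Hence we are done unless $p_i(w)<i+k$ for both $i$.

In that case there are fixed vertices $r_0,r_1$ such that
$$d(v,r_i)+d(r_i,w)=k\quad\text{and}\quad i+d(v,r_i)\text{ is odd}.$$
Let $W_i$ be a walk of length $k$ from $v$ through $r_i$ to $w$. Consider the parts of $W_0$ and $W_1$ up to their first fixed vertices. They use no new arcs, and their lengths have different parity. So their slacks together form an odd sum. The same holds for the two parts after the last fixed vertices.

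Thus $W_0$ and $W_1$ together have slack at least $2$ at $y^*$. But each has slack $k-y^*(e)<1$, a contradiction. ■

**Proposition 4** *If the matroid of $E$ is $R_{10}$, then (S) and (C) hold.*

**Proof.** We use the following unimodular representation of $R_{10}$. The linear functions are the vectors $p\in\mathbb R^6$ with sum zero. The members are the ten partitions of $\{1,\dots,6\}$ into two triples, and the value of $p$ on a partition is its sum over one of the triples. (The substitution $\pi_i=p_i+p_6/2$ turns this into the representation by the forms $\pi_i+\pi_j$ for $1\le i<j\le5$.)

The group $S_6$ acts faithfully on the members. Deleting a member leaves $M(K_{3,3})$, which has 72 automorphisms. Hence $R_{10}$ has at most 720 automorphisms, and they all come from $S_6$. As in Proposition 3, $\sigma=\pm\tau$ for some $\tau\in S_6$ with $\tau^2=1$, and the fixed members determine the sign.

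If $\tau=1$, all members are fixed, and halving gives a totally unimodular system. In the other cases, the values on the members are as follows, up to signs and repetitions.

| $\sigma$ | $N$ | fixed members | nonfixed members |
|---|---|---|---|
| $(12)(34)$ | $\mathbb Z^3$ | $2x_1,\ 2x_2$ | $x_1-x_2,\ x_3+x_1,\ x_3-x_2$ |
| $-(12)(34)(56)$ | $x\in\mathbb Z^3$ with even sum | $x_1\pm x_2\pm x_3$ | $x_1,\ x_2,\ x_3$ |
| $(56)$ | $\mathbb Z^4$ | $2x_1,\dots,2x_4$ | $x_i+x_j-x_k-x_l$, all indices distinct |

In the first line, $2x_1=p_1+p_2+p_5$, $2x_2=p_1+p_2+p_6$ and $x_3=p_1+p_2+p_3-x_1$. In the second, $p=(x_1,-x_1,x_2,-x_2,x_3,-x_3)$. In the third, $2x_i=p_i+p_5+p_6$. The first line is covered by Proposition 2.

We check (S) for the other two. In the second line we may assume $x_1\ge x_2\ge x_3\ge0$. Take the step $(1,1,0)$ if $x_2>0$, and $(2,0,0)$ otherwise.

In the third line we may permute the coordinates and negate $x$. If $x$ has at most one positive and at most one negative entry, take its vector of signs. Otherwise assume $x_1\ge\dots\ge x_4$ and $x_2>0$. If $x_4>0$, take $(1,1,1,1)$. If $x_1+x_2-x_3-x_4\ge2$, take $(1,1,0,0)$. The only remaining vector is $(1,1,1,0)$, which is itself a step.

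For (C), let $z\in\mathbb R^3$ list the values on the three nonfixed orbits. In the second line, the image of $N$ consists of the integral $z$ with $z_1+z_2+z_3=2w$ for some integer $w$. In the third line, it consists of those with $z_1+z_2=2w$ and $z_2+z_3=2w'$ for integers $w,w'$. The Edmonds–Johnson theorem applies to both descriptions. The kernel of $y\mapsto z$ is spanned by points of $N$. It follows that $y^*\in P'$ is a convex combination of points of $N$ that satisfy the bounds on the nonfixed members.

We now impose the bounds on the fixed members one at a time. Consider $y(f)\le u_f$; lower bounds are treated alike. Choose a bounded box that respects the bounds imposed so far and contains the points of the current combination. Among the representations of $y^*$ by points of $N$ in this box, minimize the mean of $\max(0,y(f)-u_f)$.

If this mean is positive, the representation uses points with $y_1(f)>u_f>y_0(f)$. By (S), there is a step $g\sqsubseteq y_1-y_0$ with $g(f)=2$. Moving equal weight from $y_1$ and $y_0$ to $y_1-g$ and $y_0+g$ lowers the mean, a contradiction. So $y^*$ is a convex combination of solutions. ■

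## 4. Finding a separation

Write $\langle X\rangle$ for the linear span of $X$. For a partition $(X,Y)$ of $E$, put
$$U:=\langle X\rangle\cap\langle Y\rangle,\qquad\lambda(X):=\dim U.$$
The function $\lambda$ is submodular. We call $(X,Y)$ a *separation* in either of two situations:

- $E$ is connected, $\lambda(X)=1$ and $|X|,|Y|\ge2$;
- $E$ is 3-connected, $\lambda(X)=2$ and $|X|,|Y|\ge4$.

Say that $X$ *isolates* a line if the line equals $U\cap\langle J\rangle$ for some $J\subseteq X$. The next proposition is the usual description of 2-sums and 3-sums, in a form that involves no choices other than signs.

**Proposition 5** *In a separation, $X$ and $Y$ isolate the same lines. Let $T$ consist of one primitive vector of $\Lambda$ on each of them. Then $|T|=1$ if $\lambda(X)=1$. If $\lambda(X)=2$, then $|T|=3$, and any two members of $T$ form a basis of $\Lambda\cap U$.*

*Moreover, if $Y_1$ is a family in $\Lambda\cap\langle Y\rangle$ such that $X\cup Y_1$ is unimodular, then $T\cup Y_1$ is unimodular.*

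**Proof.** The first part is clear for $\lambda(X)=1$, so let $\lambda(X)=2$.

Suppose that $X$ isolates at most two lines. Choose a basis $v_1,v_2$ of $U$ that includes a vector on each of them. No circuit of $X\cup\{v_1,v_2\}$ contains both $v_1$ and $v_2$, since the rest of such a circuit would isolate another line. Hence $X$ has a partition $(X_1,X_2)$ with
$$\langle X\rangle=\langle X_1,v_1\rangle\oplus\langle X_2,v_2\rangle.$$
Then $\lambda(X_1),\lambda(X_2)\le1$, contradicting 3-connectivity. So $X$, and likewise $Y$, isolates at least three lines.

Let $v,w$ be primitive vectors on different lines, isolated by independent sets $J\subseteq X$ and $J'\subseteq Y$ respectively. Then $J\cup J'$ is independent, so it is part of a basis of $\Lambda$. It follows that $v,w$ form a basis of $\Lambda\cap U$. Thus, with determinants taken in $\Lambda\cap U$, we have $|\det(v,w)|\le1$ whenever $v$ comes from $X$ and $w$ comes from $Y$.

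Suppose that two nonparallel such vectors $v,v'$ from $X$ are congruent modulo 2. Then $(\det(v,w),\det(v',w))=(\pm1,\pm1)$ for each $w$ from $Y$. This leaves only two lines for $Y$, a contradiction. So each side isolates exactly three lines, one for each nonzero class modulo 2. Vectors from the two sides in the same class have even determinant, and hence are parallel. This proves the first part.

Finally, let $I\cup T_0$ be independent, with $I\subseteq Y_1$ and $T_0\subseteq T$. Choose an independent $J\subseteq X$ with $U\cap\langle J\rangle=\langle T_0\rangle$. Then $I\cup J$ is independent, so it is part of a basis of $\Lambda$. Also $T_0$ is part of a basis of $\Lambda\cap\langle J\rangle$. Hence $I\cup T_0$ is part of a basis of $\Lambda$. ■

We call the members of $T$ *markers*. Both $X\cup T$ and $Y\cup T$ are unimodular.

**Proposition 6** *Let $E$ be a connected symmetric family not covered by Propositions 3 and 4. Then there is a separation $(X,Y)$ with $\sigma X=X$ or $\sigma X\cap X=\emptyset$.*

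*Given a nonfixed exposed member $e$, with a witness of support $R$, we can arrange in addition that one of the following holds:*

1. *$X\cap R=\emptyset$;*
2. *$\lambda(X)=1$, $\sigma X=X$ and $e\in Y$;*
3. *$\lambda(X)=1$, $\sigma X\cap X=\emptyset$, $|X|=2$ and $e\in X$.*

**Proof.** If no $e$ is given, put $R:=\emptyset$. No member of $R$ is spanned by $E\setminus R$. Hence
$$\lambda(X\setminus R)\le\lambda(X)\quad\text{if }|X\cap R|\le1.\tag{5}$$
For a partition $(X,Y)$, put $X_0:=X\cap\sigma X$, $Y_0:=Y\cap\sigma Y$ and $Z:=X\setminus\sigma X$. The sets $X_0,Y_0,Z,\sigma Z$ partition $E$, and submodularity gives
$$\lambda(X_0)+\lambda(Y_0)\le2\lambda(X),\qquad\lambda(Z)=\lambda(\sigma Z)\le\lambda(X).\tag{6}$$

First suppose that $E$ is not 3-connected, and take a separation with $\lambda(X)=1$. If $Z=\emptyset$, use $X$. If $|Z|\ge2$, use $Z$. If $|Z|=1$, then $X_0$ and $Y_0$ are nonempty, so both have $\lambda=1$ by (6). Since $|E|\ge5$, one of them has at least two members, and we use it.

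If the set obtained is invariant, exchanging the sides if necessary gives 2. Otherwise the set is $Z$, which contains no fixed member. If it meets $R$, we may replace it by $\sigma Z$ if necessary to get $Z\cap R=\{e\}$. Then 3 holds if $|Z|=2$. If $|Z|\ge3$, the set $Z\setminus\{e\}$ gives 1, by (5).

Now let $E$ be 3-connected. Seymour [1980] proved that a 3-connected regular matroid that is not graphic, cographic or $R_{10}$ has an $R_{12}$-minor, and has a partition with $\lambda(X)=2$ and $|X|,|Y|\ge6$. If $|E|=12$, the matroid is $R_{12}$. In that case we take as one side the union of its two triangles, so that the partition is invariant.

Name the sides so that $|X\cap R|\le1$, and move $X\cap R$ to $Y$. By (5) we still have $\lambda(X)=2$, and now $|X|\ge5$ and $|Y|\ge6$.

If $|Z|\ge4$, use $Z$. Otherwise $|X_0|,|Y_0|\ge2$, so both have $\lambda=2$ by (6). Moreover $|X_0|+|Y_0|\ge7$, because $|E|\ge13$ or $Z=\emptyset$. If $|X_0|\ge4$, use $X_0$. If not, then $|Y_0|\ge4$, and we use $X\cup\sigma X$. Each of these sets avoids $R$. ■

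## 5. Reducing along a separation

In Propositions 7 and 8 we assume that (S) and (C) hold for all symmetric families smaller than $E$.

For a partition $(X,Y)$, let $\pi$ be the projection onto $\langle B\cap X\rangle$ along $\langle B\cap Y\rangle$. Then
$$v-\pi v\in U\ \text{ for }v\in\langle X\rangle,\qquad\pi v\in U\ \text{ for }v\in\langle Y\rangle.\tag{7}$$

**Proposition 7** *Let $(X,Y)$ be a separation with $\sigma X\cap X=\emptyset$. Then $E$ satisfies (S) and the first assertion of (C). The second assertion of (C) holds if $e$ is fixed or is as in 1 or 3 of Proposition 6.*

**Proof.** Put $W:=E\setminus(X\cup\sigma X)$ and
$$\hat E:=W\cup T\cup\sigma T,$$
where $T$ and $\sigma T$ count as disjoint sets of nonfixed members. Applying Proposition 5 first to $X$ and then to $\sigma X$ shows that $\hat E$ is unimodular.

The space $U\cap\langle B\cap X\rangle$ has a basis $T_0\subseteq T$. Since $\hat E$ lies in $\langle Y\rangle\cap\langle\sigma Y\rangle$, it follows from (7) that $(B\cap W)\cup T_0\cup\sigma T_0$ is a basis of $\langle\hat E\rangle$. So $\hat E$ is a symmetric family, and it is smaller than $E$.

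We have $\langle\hat E\rangle\cap\langle X\rangle=U$ and $\langle\hat E\cup X\rangle\cap\langle\sigma X\rangle=\sigma U$. Hence a symmetric function on $\langle\hat E\rangle$ and a linear function on $\langle X\rangle$ that agree on $U$ have a common symmetric extension to $V$. We call it their *union*.

*Proof of (S).* Let $y\in N$ be nonzero. On $X\cup T$, write $y$ as a sum of nonzero functions $g\sqsubseteq y$ with values $0,\pm1$. If $y$ vanishes on $\hat E$, the union of one summand with the zero function is the required step.

Otherwise take a nonzero step $\hat g\sqsubseteq y$ of $\hat E$. We claim that on $U$ it agrees with a sum of at most two of the summands. This is clear if $|T|=1$. If $|T|=3$, sign and number the markers so that $a_3=a_1+a_2$ and $y(a_1),y(a_2)\ge0$. On $(a_1,a_2)$ each summand has the values $(0,0)$, $(1,0)$ or $(0,1)$. There are $y(a_1)$ summands of the second kind and $y(a_2)$ of the third. As $\hat g(a_1)+\hat g(a_2)\le2$, the claim follows. The union of this sum with $\hat g$ is the required step.

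*Proof of (C).* Let $Q$ be the polytope of linear functions on $\langle X\rangle$ that satisfy the bounds on $X$. Bound each marker, and its image under $\sigma$, by the minimum and maximum of the marker over $Q$. These are integers.

By Farkas' lemma, the set of restrictions to $U$ of the points of $Q$ is described by bounds on vectors in spaces $U\cap\langle J\rangle$,where $J\subseteq X$ is minimally dependent modulo $U$. Each such space is zero or an isolated line. So the bounds on the markers describe this set exactly. Since $X\cup T$ is unimodular, each integral point of the set extends to an integral point of $Q$. Hence each solution for $\hat E$ extends to a solution for $E$.

By (4), the restriction of $y^*$ lies in $\hat P'$, so a solution exists. If $e$ is fixed or 1 holds, then $e\in W$. It is still exposed in $\hat E$, as the witness vanishes on $U$ in case 1. So (C) for $\hat E$ gives the required solution.

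In case 3, let $X=\{e,f\}$. The witness vanishes on $f$ but not on $e$, so $e$ and $f$ are independent. As $E$ is connected, the marker is parallel to neither of them. After changing signs, it is therefore $a=e+f$. The same witness shows that $a$ is exposed in $\hat E$. Take a solution for $\hat E$ with $y(a)\ge y^*(a)$, and extend it by
$$y(e):=\min\{u_e,\ y(a)-\ell_f\},\qquad y(f):=y(a)-y(e).$$
This is a solution with $y(e)\ge y^*(e)$. ■

Next let $(X,Y)$ be any partition into nonempty sets with $\sigma X=X$, and suppose that $\sigma=-1$ on $U$. This includes the case $U=0$. Then $E$ *splits*, in the following sense.

The families $\pi X$ and $(1-\pi)Y$ are symmetric, with bases $B\cap X$ and $B\cap Y$; their matrices are submatrices of the matrix of $E$. Symmetric functions vanish on $U$. So by (7), $N$ and $P$ are the products of the corresponding sets for these two families. Exposed members stay exposed. Hence (S) and (C) pass from the two families to $E$.

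**Proposition 8** *Let $(X,Y)$ be a separation with $\sigma X=X$. Then $E$ satisfies (S) and the first assertion of (C). The second assertion of (C) holds if $e$ is fixed or is as in 1 or 2 of Proposition 6.*

**Proof.** We may assume that $\sigma\ne-1$ on $U$. Since $\sigma$ permutes the isolated lines, there are three possibilities for the markers, up to signs:

I. $\sigma=1$ on $U$, and all markers are fixed;

II. $T=\{a,\sigma a,a+\sigma a\}$, and the last marker is fixed;

III. $T=\{a,\sigma a,a-\sigma a\}$.

In I and II, put $\hat X:=X\cup T$ and $\hat Y:=Y\cup T$. In III, add a new direction $t$ to the lattice, with $\sigma t=t$, and put
$$\hat X:=X\cup\{a-t,\ \sigma a-t,\ t\},\qquad\hat Y:=Y\cup\{a-t,\ \sigma a-t,\ t\},$$
where $t$ is a fixed member. These two families are unimodular as well. Indeed, by subtracting one of the three new members from the others, we turn the others into markers, up to signs.

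The families also have invariant bases. In I, by (7), we can extend $B\cap X$ by markers. In II and III, $\pi$ acts on the lattice with basis $a,\sigma a$ by an idempotent integral matrix $\left(\begin{smallmatrix}p&q\\q&p\end{smallmatrix}\right)$. Its eigenvalues $p\pm q$ have the same parity, so $\pi$ is $0$ or $1$ on $U$. Hence $B\cap X$ or $(B\cap X)\cup\{a,\sigma a\}$ is a basis of $\langle X\rangle$. In III we add $t$, and use $a-t,\sigma a-t$ in place of $a,\sigma a$. The same applies to $Y$.

Thus $\hat X$ and $\hat Y$ are symmetric families smaller than $E$. In III, so is $X\cup\{a,\sigma a\}$.

*Replacing $X$.* Take a system on $E$ with finite bounds. Give $\hat X$ the bounds on $X$ and no others. Let $S$ be the set of restrictions to $U$ of its solutions, and suppose that $S\ne\emptyset$. We give $\hat Y$ the bounds on $Y$, and we choose bounds on its new members so that
$$\text{the solutions for }\hat Y\text{ and for }E\text{ have the same restrictions to }\langle Y\rangle.\tag{8}$$
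By (3), a solution for $E$ has its restriction to $U$ in $S$. Conversely, functions on $\langle X\rangle$ and $\langle Y\rangle$ that agree on $U$ can be glued. So it suffices that the new bounds express membership in $S$.

In I and II, bound each fixed marker by its minimum and maximum over $S$. A symmetric function on $U$ is determined by its values on the fixed markers. If there is only one fixed marker, steps change its value by $0$ or $\pm2$. So by (S) for $\hat X$, all even values between the bounds occur in $S$.

If there are three fixed markers, sign them to have sum zero, and halve their values. Then $S$ becomes a set of integral triples with sum zero, and the nonzero steps act as differences $\mathbf e_i-\mathbf e_j$ of unit vectors. Suppose that an integral triple $p$ with sum zero satisfies the bounds but is not in $S$.

By (S), $S$ has points with $q_1=p_1$, and their second coordinates form an interval of integers. By symmetry, assume that all of them have $q_2<p_2$. Choose such a point $q$ with $q_2$ largest. Then $q_3>p_3$ and $q+\mathbf e_2-\mathbf e_3\notin S$.

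A step towards a point with larger second coordinate therefore gives $q+\mathbf e_2-\mathbf e_1\in S$. A step towards a point with smaller third coordinate gives $q+\mathbf e_1-\mathbf e_3\in S$. These two points differ by $2\mathbf e_1-\mathbf e_2-\mathbf e_3$, so one of the steps between them is $\mathbf e_1-\mathbf e_3$. This gives $q+\mathbf e_2-\mathbf e_3\in S$, a contradiction.

In III, identify $S$ with its set of values $y(a)$. Let $\alpha$ and $\beta$ be the least and the largest of them. By (S) for $X\cup\{a,\sigma a\}$, consecutive points of $S$ differ by at most 2.

Suppose that an integer $k$ with $\alpha<k<\beta$ is missing from $S$. Then $k\pm1\in S$. We claim that no $k'\in S$ has the parity of $k$. If, say, $k'>k$, the steps from $k-1$ to $k'$ have an odd positive sum. So they include $+1$, or they include both $-1$ and $+2$. Either way $k\in S$, a contradiction.

Hence $S$ is of one of two types, and we choose the bounds accordingly:

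- *interval type*, $S=\{\alpha,\alpha+1,\dots,\beta\}$: require $y(t)=0$ and $\alpha\le y(a-t)\le\beta$;
- *parity type*, $S=\{\alpha,\alpha+2,\dots,\beta\}$: require $y(a-t)=\beta$ and $\alpha-\beta\le y(t)\le0$.

Since $y(t)$ is even in a solution, this gives (8).

*Proof of (S).* It suffices to show that a nonzero $y\in N$ that is minimal under $\sqsubseteq$ is a step. Suppose that $|y(e)|\ge3$. By exchanging the sides, we may assume $e\in Y$.

Apply (8) to the system whose bounds on each member $f$ are $0$ and $y(f)$. Its solutions $0$ and $y$ yield two solutions for $\hat Y$. By (S) for $\hat Y$, there is a solution between these two whose value on $e$ is $\pm1$ or $\pm2$. By (8) it yields a solution for $E$ with the same value on $e$. This contradicts the minimality of $y$.

*Proof of (C).* We may assume $e\in Y$. Then $e$ is exposed in $\hat Y$. Indeed, in case 1 of Proposition 6 the witness vanishes on $U$, and we extend it by $0$ on $t$. In case 2, either the witness vanishes on $U$, or its fixed member lies in $X$ and the single marker takes its place.

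Apply (4) to the restriction to $\langle X\rangle$, extended in III by $y(t)=0$. Together with (C) for $\hat X$, this shows that $S\neq\emptyset$. By (8) and (C) for $\hat Y$, it now suffices to find a point $\hat y$ that agrees with $y^*$ on $\langle Y\rangle$ and satisfies the bounds and odd sums of $\hat Y$.

In I and II, take the restriction of $y^*$. It satisfies the bounds on the fixed markers, by (C) for $\hat X$. An odd sum of $\hat Y$ that uses only nonfixed members consists of slacks of $Y$, and by (3) it is odd on $N$. So it is at least $1$ at $y^*$.

In III, we first show that
$$\alpha\le y^*(a)\le\beta.\tag{9}$$
Add the bound $y(a-t)\ge\beta-1$ to $\hat X$. Extend the restriction of $y^*$ to $\langle X\rangle$ by giving $t$ the value $y^*(a)-\beta$. The new slack equals $1$ at this point, so all odd sums are satisfied. Every solution has $y(t)\le y(a)-\beta+1\le1$, and hence $y(t)\le0$. By (C) for the fixed member $t$, we get $y^*(a)-\beta\le0$. Replacing $a$ by $-a$ gives the other half of (9).

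Put $\hat y(t):=0$ for the interval type and $\hat y(t):=y^*(a)-\beta$ for the parity type. By (9), $\hat y$ satisfies the bounds of $\hat Y$.

Consider an odd sum of $\hat Y$. We may assume that it consists of a sum $s$ of slacks of $Y$, and of zero, one or two slacks of $a-t$. With zero or two, it equals $s$ plus a nonnegative integer and is odd on $N$. So it is at least $1$ at $y^*$.

With one slack of $a-t$, we may assume that it is the upper one. For the interval type this follows by replacing $a,t$ by $-a,-t$. For the parity type, the two slacks have the same parity and both vanish at $\hat y$. Thus $s(y)+\beta-y(a)$ is odd for all $y\in N$.

Now give $\hat X$ the bounds on $X$ and the single further bound $y(a-t)\ge\beta+1$. Let $\Phi y$ be the restriction of $y$ to $\langle X\rangle$, extended by
$$(\Phi y)(t):=y(a)-\beta-1-s(y).$$
This value is even for $y\in N$, and $(\Phi y)(a-t)=\beta+1+s(y)$. So $\Phi$ satisfies the hypothesis of (4), and (C) for $\hat X$ applies to the point $\Phi y^*$.

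For the interval type, note that every solution for $\hat X$ has $y(t)\le y(a)-\beta-1\le-1$, and hence $y(t)\le-2$. By (C) for $t$, we get $(\Phi y^*)(t)\le-2$. That is,
$$s(y^*)+\beta-y^*(a)\ge1.$$

For the parity type, every solution for $\hat X$ has $y(a-t)\equiv\beta\pmod2$, and hence $y(a-t)\ge\beta+2$. The member $a-t$ is exposed: a witness is the function that is $0$ on $\langle X\rangle$ and $1$ on $t$. By (C) for $a-t$, we get $(\Phi y^*)(a-t)\ge\beta+2$. That is,
$$s(y^*)\ge1.$$

In both cases the odd sum is at least $1$ at $\hat y$. ■

**Proposition 9** *Every symmetric family satisfies (S) and (C).*

**Proof.** We use induction on $|E|$, the empty family being trivial. If $E$ is connected, apply Propositions 3, 4 and 6–8.

Otherwise let $X$ be a component. If $X$ or $X\cup\sigma X$ is a proper invariant subset of $E$, then $E$ splits. In the remaining case $V=\langle X\rangle\oplus\langle\sigma X\rangle$ and $E=X\cup\sigma X$. Then $N$ can be identified with the set of all integral linear functions on $\langle X\rangle$, and (S) and (C) follow from total unimodularity. ■

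## 6. Finding an integral solution

Proposition 9 gives statement (i). For (ii) we must separate over the inequalities (2). This is NP-hard for general matrices, and its difficulty depends on $A$ modulo 2 (Caprara & Fischetti [1996]).

**Proposition 10** *If $A$ has a totally unimodular double, then $A$ is congruent modulo 2 to a totally unimodular matrix.*

**Proof.** By Tutte's characterization of regular matroids, it suffices to show that the binary matroid on the rows of $\binom IA$ has no Fano or dual Fano minor.

Put $A^-:=A_1-A_2$. Choose $n$ rows, and let $d$ and $d^-$ be their determinants in $\binom IA$ and $\binom I{A^-}$. Then $d\equiv d^-\pmod2$, and the corresponding $2n$ rows of $\binom IM$ have determinant $\pm dd^-$.

So if the $n$ rows form a basis modulo 2, the $2n$ rows form an invariant basis. Rewriting in that basis gives another totally unimodular double. Taking submatrices of $A$ and transposing also preserve the hypothesis. Hence we need only exclude the case in which $A$ is a $4\times3$-matrix and the seven rows of $\binom IA$ form the Fano plane modulo 2.

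The Fano plane is not representable over $\mathbb Q$. So one of its lines has $d\ne0$, and one has $d^-\neq0$. They are different lines, as otherwise $dd^-$ would be a nonzero multiple of 4. Write them as $\{z,i,i'\}$ and $\{z,j,j'\}$, and change the basis to $z,i,j$.

Now the entries $(i',i)$ and $(j',j)$ of $A$ are odd. The entry $(i',j)$ of $A$ and the entry $(j',i)$ of $A^-$ are even and nonzero. After possibly exchanging the two copies of $i'$, and the two copies of $j'$, the double therefore contains a submatrix
$$\begin{pmatrix}p&0&q&q\\0&p&q&q\\r&-r&s&0\\-r&r&0&s\end{pmatrix},\qquad p,q,r,s\in\{1,-1\}.$$
It has $2\times2$-minors $ps-qr$ and $ps+qr$. One of them is $\pm2$, a contradiction. ■

**Proposition 11** *Given an instance of (1) and a rational $x^*$ with $Ax^*\le b$, we can find in polynomial time an inequality (2) violated by $x^*$, if there is one.*

**Proof.** Camion's signing algorithm finds in polynomial time a totally unimodular $\hat A\equiv A\pmod 2$. Put $s:=b-Ax^*$, and consider the integer program
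$$\min\Big\{\sum_is_i(z_i^++z_i^-)\ :\ (z^+-z^-)\hat A=0,\quad z^+,z^-\ge0,\quad\sum_{b_i\text{ odd}}(z_i^++z_i^-)=2w+1\Big\}.$$
For a feasible point, the indices $i$ with $z_i^++z_i^-$ odd form a set $I$ as in (2), and $\sum_{i\in I}s_i$ is at most the objective value.

Conversely, let $I$ be as in (2). By Ghouila-Houri's theorem, the rows of $\hat A$ in $I$ have a signed sum with entries $0,\pm1$. This sum is even, so it is zero. That gives a feasible point of value $\sum_{i\in I}s_i$. So the program computes the least left-hand side in (2).

Its constraint matrix has full column rank, and expansion along the column of $w$ shows that all maximal minors are $0$ or $\pm2$. Artmann, Weismantel & Zenklusen [2017] proved that integer programs of this kind are solvable in polynomial time. ■

By Proposition 11 and the equivalence of separation and optimization (Grötschel, Lovász & Schrijver [1988]), we can decide in polynomial time whether $P'$ is empty. By Proposition 9, this decides whether $Ax\le b$ has an integral solution.

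If there is an integral solution, there is one of polynomial size. Adding bounds on the variables gives another instance of (1). So binary search on $x_1,\dots,x_n$ in turn finds a solution. The algorithm uses only $A$ and $b$. We have proved:

**Theorem 1** *Let $A$ have a totally unimodular double and let $b$ be integral. Then $Ax\le b$ has an integral solution if and only if it has a real solution satisfying all inequalities (2). Given $A$ and $b$, one can in polynomial time find an integral solution or decide that none exists.* ■
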